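\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\Vpes}{\underline{V}}
\newcommand{\sinit}{s_\iota}
\newcommand{\PTIME}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{On Elementary Certificates for\\ Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
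\maketitle

\begin{abstract}
A robust Markov decision process (RMDP) leaves its transition probabilities to an adversary, who picks them from an uncertainty set. Suilen and P\'erez proved that the discounted threshold problem is in \NP{} when this set is $(s,a)$-rectangular and given by linear inequalities. Their proof, like the later ones, calls a polynomial-time algorithm for linear programming. We give a short proof in which no linear program is solved. The certificate marks some actions and some inequalities of the input, and Gaussian elimination checks it. Its correctness rests only on the theorems of Banach and Helly, and the same certificate shows membership in \coNP. We also include short proofs of the two accompanying upper bounds: the $s$-rectangular problem is in \PSPACE, and robust policy evaluation is in \PTIME.
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), an agent collects discounted rewards while moving between states according to known probabilities~\cite{Puterman}. A \emph{robust MDP} (RMDP) specifies only a set of candidate transition functions, and judges each policy by the least favorable one~\cite{Iyengar,NilimElGhaoui,Wiesemann}. The threshold problem asks whether some policy guarantees a prescribed expected reward.

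Suilen and P\'erez~\cite{SP} studied this problem for uncertainty polytopes in halfspace representation, with the discount factor part of the input. Such a polytope may have exponentially many vertices, so one cannot list the adversary's choices and solve the resulting stochastic game. Their main theorem is that the $(s,a)$-rectangular problem is nevertheless in \NP~\cite[Theorem~4.3]{SP}. The proof imports the optimality of memoryless deterministic policies, guesses such a policy, and evaluates it. For the evaluation, it characterizes the value by a robust linear program (LP), dualizes that program, and solves the result in polynomial time.

No proof along these lines can avoid the polynomial-time solvability of linear programming, because policy evaluation contains linear programming as a special case (Section~\ref{sec:eval}). A verifier, however, need not find the adversary's best response. It can be told which inequalities determine that response, and is then left with linear equations and sign tests.

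\paragraph{Contributions}
We reprove three upper bounds of~\cite{SP} in full generality, without assuming any result about MDPs, RMDPs, games on graphs, or robust optimization.
\begin{enumerate}
\item For $(s,a)$-rectangular RMDPs, the threshold problem is in $\NP\cap\coNP$ (Theorem~\ref{thm:main}). This proof is our main contribution. It consists of two short lemmas and a three-step verifier. The certificate is a list of indices, so its size needs no estimate.
\item For $s$-rectangular RMDPs, the threshold problem is in \PSPACE{} (Theorem~\ref{thm:srect}). One system of quadratic inequalities replaces the $\exists\forall$-sentence of~\cite[Theorem~4.4]{SP}.
\item Robust policy evaluation is in \PTIME{} (Proposition~\ref{prop:eval}). Neither theorem needs this any more. We prove it by a known change of variables, so that~\cite[Lemma~4.2]{SP} is covered too.
\end{enumerate}
We do not revisit the lower bounds of~\cite{SP} or its analysis of policy iteration, and we claim no new complexity bound.

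\subsection*{Related Work}

Two later papers go beyond the \NP{} bound. Asadi et al.~\cite{Omega} prove membership in $\NP\cap\coNP$ for parity objectives, by guessing a policy of either player and solving the remaining one-player problem. In a second paper, Suilen and P\'erez~\cite{SP2} show that the discounted problem is \PTIME-complete under $(s,a)$-rectangularity and PosSLP-complete under $s$-rectangularity. Their polynomial-time algorithm evaluates the Bellman operator by LPs, approximates its fixed point by a recent oracle theorem of OpenAI (see~\cite[Theorem~10]{SP2}), and rounds using a bound on denominators. For \NP{} membership alone, one could drop the oracle theorem and guess the value vector. The denominator bound and the LP algorithm would remain. Table~\ref{tab:compare} compares the proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{3.3cm}p{7.7cm}@{}}
\toprule
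\textbf{Proof} & \textbf{Subroutine} & \textbf{Other ingredients}\\
\midrule
\cite{SP} & polynomial-time LP & optimality of memoryless policies, robust LP duality\\
\cite{Omega} & polynomial-time LP & positional determinacy of stochastic games, flow LP\\
\cite{SP2} & polynomial-time LP & oracle fixed-point theorem, denominator bound\\
This paper & Gaussian elimination & theorems of Banach and Helly\\
\bottomrule
\end{tabular}
\caption{What the upper bounds for $(s,a)$-rectangular RMDPs rely on.}
\label{tab:compare}
\end{table}

Our ingredients are classical, and the simplification lies in how they are combined. Strategies as certificates for stochastic games go back to Condon~\cite{Condon}; for RMDPs whose vertices are listed, see~\cite{Vertex}. Lemma~\ref{lem:bellman} is the robust Bellman equation~\cite{Iyengar,NilimElGhaoui}, proved by Shapley's argument~\cite{Shapley}. Its $s$-rectangular version appears in~\cite{Wiesemann} and~\cite[Lemma~8]{SP2}. Lemma~\ref{lem:basis} is the optimality criterion of the simplex method~\cite{Schrijver}, which we derive from the known link between bases and Helly's theorem~\cite{Amenta}. The numbers whose signs we test are, up to a factor, a basic choice of the dual variables in the LP of~\cite{SP}.

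An existential encoding over the reals is used in~\cite{Lp} for robust Markov chains with $L_p$ uncertainty. The LP in Section~\ref{sec:eval} is the discounted form of the flow LP of~\cite[Section~3.1]{Omega}. Earlier polynomial-time results for one player choosing from implicitly given polytopes include~\cite{CHK,Fercoq}.

\section{Background}

The probability distributions on a finite set $X$ form the set $\cD(X)\subseteq\bR^X$. Vectors are compared componentwise, and $\vec e_i$ is the $i$-th unit vector. A \emph{polytope} $(\vec D,\vec b)$ is a nonempty bounded set $\{\vec x\in\bR^n\mid \vec D\vec x\le\vec b\}$. It need not have full dimension, and its inequalities may be redundant. Input numbers are rationals written in binary.

The main theorem uses three textbook facts.
\begin{description}
\item[Banach's theorem.] If $F\colon\bR^n\to\bR^n$ satisfies $\|F(\vec x)-F(\vec y)\|_\infty\le\gamma\|\vec x-\vec y\|_\infty$ for some $\gamma<1$ and all $\vec x,\vec y$, then $F$ has exactly one fixed point.
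\item[Helly's theorem.] If finitely many convex subsets of $\bR^n$, closed or not, have empty intersection, then so does some subfamily of at most $n+1$ of them~\cite[Section~1.3]{Matousek}.
\item[Gaussian elimination.] A rational square matrix can be inverted, or found to be singular, in polynomial time~\cite{Edmonds}, \cite[Section~3.3]{Schrijver}.
\end{description}
Note also that $\vec I-\gamma\vec P$ is invertible when $\vec P$ is stochastic and $0<\gamma<1$, since $\vec z=\gamma\vec P\vec z$ implies $\|\vec z\|_\infty\le\gamma\|\vec z\|_\infty$.

\subsection{Optimal Bases}

\begin{definition}[Basis]
A \emph{basis} of a polytope $(\vec D,\vec b)\subseteq\bR^n$ is a subsystem $\vec C\vec x\le\vec d$ of $n$ of its inequalities such that $\vec C$ is invertible and $\vec C^{-1}\vec d$ lies in the polytope. This point is the \emph{vertex} of the basis. The basis is \emph{optimal for} $\vec v\in\bR^n$ if $\vec v^\intercal\vec C^{-1}\le\vec 0$.
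\end{definition}

\begin{lemma}\label{lem:basis}
For every $\vec v$, a polytope has a basis that is optimal for $\vec v$. The vertex of any such basis minimizes $\vec v^\intercal\vec x$ over the polytope.
\end{lemma}

\begin{proof}
The second claim holds because, for $\vec x$ in the polytope,
\[
\vec v^\intercal(\vec x-\vec C^{-1}\vec d)=(\vec v^\intercal\vec C^{-1})(\vec C\vec x-\vec d)
\]
is a product of two nonpositive vectors.

For the first, order the points $\vec x\in\bR^n$ lexicographically by $(\vec v^\intercal\vec x,\vec x(1),\dots,\vec x(n))$. By compactness, the polytope has a least point $\vec p$. The points preceding $\vec p$ form a convex set $K$. Together, $K$ and the halfspaces of the polytope have empty intersection, while the halfspaces alone all contain $\vec p$. Helly's theorem thus gives a subsystem $\vec C\vec x\le\vec d$ of at most $n$ inequalities with no solution in $K$.

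If some $\vec z\ne\vec 0$ were orthogonal to all rows of $\vec C$ that are tight at $\vec p$, then both points $\vec p\pm\varepsilon\vec z$ would solve the subsystem for small $\varepsilon>0$, and one of them is in $K$. Hence $\vec C$ has $n$ independent rows, all tight at $\vec p$, and we have a basis with vertex $\vec p$. Finally, each point $\vec p-\vec C^{-1}\vec e_i$ solves the subsystem. It is therefore not in $K$, which gives $\vec v^\intercal\vec C^{-1}\vec e_i\le0$.
\end{proof}

\section{Robust Markov Decision Processes}

We use the model and the decision problem of~\cite{SP}.

\begin{definition}[RMDP]
An RMDP $(S,A,\cU,R,\sinit,\gamma)$ consists of finite nonempty sets $S$ of states and $A$ of actions, an \emph{uncertainty set} $\cU\subseteq\cD(S)^{S\times A}$, rewards $R\colon S\times A\to\bR$, an initial state $\sinit$, and a discount factor $\gamma\in(0,1)$. The row $\vec u_{sa}\in\cD(S)$ of $\vec u\in\cU$ is the distribution of the next state after playing $a$ in $s$.
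\end{definition}

\begin{definition}[Rectangularity]
An RMDP with polytopic uncertainty is
\begin{description}
\item[$(s,a)$-rectangular] if the rows $\vec u_{sa}$ range independently over given polytopes $\cU_{(s,a)}=(\vec D_{sa},\vec b_{sa})$;
\item[$s$-rectangular] if the blocks $\vec u_s=(\vec u_{sa})_{a\in A}$ range independently over given polytopes $\cU_s=(\vec D_s,\vec b_s)$.
\end{description}
\end{definition}
The first class is contained in the second: collect the inequalities of all actions at $s$.

\subsection{Robust Discounted Reward}

A \emph{policy} $\pi$ assigns a distribution over actions to each history $s_0a_0\dots s_t$. It is \emph{memoryless} if it depends only on $s_t$. With expectations taken over runs from $s_0=s$, put
\[
V^\pi_{\vec u}(s)=\bE_{\pi,\vec u}\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big],\qquad
\Vpes^\pi(s)=\inf_{\vec u\in\cU}V^\pi_{\vec u}(s),\qquad
\Vpes^*(s)=\sup_\pi\Vpes^\pi(s).
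\]

\begin{problem}[Robust discounted reward problem]\label{prob}
The input is an RMDP and a rational $\kappa$. Decide whether $\Vpes^\pi(\sinit)\ge\kappa$ for some policy $\pi$.
\end{problem}

One identity lets us compare values with an arbitrary vector $\vec v\in\bR^S$. Write
\[
\Delta_{\vec u,\vec v}(s,a)=R(s,a)+\gamma\,\vec u_{sa}^\intercal\vec v-\vec v(s).
\]
Under any policy, $\bE[\vec u_{s_ta_t}^\intercal\vec v]=\bE[\vec v(s_{t+1})]$. So the terms involving $\vec v$ in the following series telescope to $-\vec v(s)$, and
\begin{equation}\label{eq:telescope}
V^\pi_{\vec u}(s)=\vec v(s)+\sum_{t\ge0}\gamma^t\,\bE_{\pi,\vec u}\big[\Delta_{\vec u,\vec v}(s_t,a_t)\big].
\end{equation}

\subsection{The Bellman Equation under \texorpdfstring{$(s,a)$}{(s,a)}-Rectangularity}

For an $(s,a)$-rectangular RMDP, define $\fB\colon\bR^S\to\bR^S$ by
\begin{equation}\label{eq:bellman}
\fB(\vec v)(s)=\max_{a\in A}\Big(R(s,a)+\gamma\min_{\vec p\in\cU_{(s,a)}}\vec p^\intercal\vec v\Big).
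\end{equation}

\begin{lemma}\label{lem:bellman}
The vector $\Vpes^*$ is the only fixed point of $\fB$, and some policy attains it.
\end{lemma}

\begin{proof}
Changing each entry of $\vec v$ by at most $\varepsilon$ changes each average $\vec p^\intercal\vec v$ by at most $\varepsilon$, and hence $\fB(\vec v)(s)$ by at most $\gamma\varepsilon$. By Banach's theorem, $\fB$ has a unique fixed point $\vec v$. For this $\vec v$, let $\vec u^*\in\cU$ consist of minimizing rows in~\eqref{eq:bellman}, and let $\pi^*\colon S\to A$ pick maximizing actions. Then
\[
\Delta_{\vec u^*,\vec v}(s,a)\le0\le\Delta_{\vec u,\vec v}(s,\pi^*(s))\qquad\text{for all $s$, $a$ and $\vec u\in\cU$.}
\]
By~\eqref{eq:telescope}, $V^\pi_{\vec u^*}\le\vec v\le V^{\pi^*}_{\vec u}$ for all $\pi$ and $\vec u$. Thus $\Vpes^*\le\vec v\le\Vpes^{\pi^*}\le\Vpes^*$.
\end{proof}

\section{Upper Bounds for the Robust Discounted Reward Problem}

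We prove the main theorem first. The two subsections after it are independent of it and of each other.

\subsection{The Case of \texorpdfstring{$(s,a)$}{(s,a)}-Rectangularity}

The certificate records where the maxima and minima in~\eqref{eq:bellman} are attained: an action for each maximum and a basis for each minimum.

\begin{theorem}\label{thm:main}
For $(s,a)$-rectangular RMDPs with polytopic uncertainty in halfspace representation, Problem~\ref{prob} is in $\NP\cap\coNP$.
\end{theorem}

\begin{proof}
A certificate marks one action $\pi(s)$ for each state, and $|S|$ inequalities $\vec C_{sa}\vec x\le\vec d_{sa}$ of each polytope $\cU_{(s,a)}$. The verifier proceeds as follows, rejecting if a check fails.
\begin{enumerate}
\item Check that each marked subsystem is a basis, and compute its vertex $\vec p_{sa}=\vec C_{sa}^{-1}\vec d_{sa}$.
\item Solve the linear equations $\vec v(s)=R(s,\pi(s))+\gamma\,\vec p_{s\pi(s)}^\intercal\vec v$, for $s\in S$.
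\item Check, for all $s$ and $a$, that $\vec v^\intercal\vec C_{sa}^{-1}\le\vec 0$ and $R(s,a)+\gamma\,\vec p_{sa}^\intercal\vec v\le\vec v(s)$.
\end{enumerate}
The $\vec p_{sa}$ are distributions, so step~2 has exactly one solution. The verifier performs two rounds of Gaussian elimination and some matrix-vector products, and thus runs in polynomial time.

\emph{If a certificate passes, then $\vec v=\Vpes^*$.} By the first test in step~3 and Lemma~\ref{lem:basis}, the vertices $\vec p_{sa}$ attain the minima in $\fB(\vec v)$. By the second test and step~2, the maximum at each state $s$ equals $\vec v(s)$. So $\fB(\vec v)=\vec v$, and Lemma~\ref{lem:bellman} applies.

\emph{Some certificate passes.} Using Lemma~\ref{lem:basis}, mark bases that are optimal for $\Vpes^*$. Their vertices attain the minima in $\fB(\Vpes^*)$. Mark actions that attain the maxima. Since $\fB(\Vpes^*)=\Vpes^*$, the vector $\Vpes^*$ is the solution in step~2 and satisfies both tests in step~3.

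As $\Vpes^*$ is attained by a policy, an instance is positive exactly when $\Vpes^*(\sinit)\ge\kappa$. Ending with the test $\vec v(\sinit)\ge\kappa$ gives an \NP{} verifier for the problem. Ending with $\vec v(\sinit)<\kappa$ gives one for its complement.
\end{proof}

Neither the length of the certificate nor the number of arithmetic operations depends on the numbers in the input. With $m$ inequalities in total, $O(|S|^4|A|+m|S|)$ operations suffice.

\subsection{The Case of \texorpdfstring{$s$}{s}-Rectangularity}

Here we describe the negative instances, which takes no quantifier alternation. We need two more classical results. By the minimax theorem~\cite{vonNeumann}, $\max_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\max_{x\in X}f(x,y)$ whenever $X$ and $Y$ are polytopes and $f$ is affine in each argument. By Canny's theorem~\cite{Canny}, one can decide in \PSPACE{} whether a system of strict and weak polynomial inequalities with rational coefficients has a real solution.

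\begin{theorem}\label{thm:srect}
For $s$-rectangular RMDPs with polytopic uncertainty, an instance of Problem~\ref{prob} is negative if and only if the system
\begin{equation}\label{eq:quadratic}
\vec v(\sinit)<\kappa,\qquad \vec D_s\vec u_s\le\vec b_s,\qquad \Delta_{\vec u,\vec v}(s,a)\le0\qquad(s\in S,\ a\in A)
\end{equation}
has a real solution $(\vec u,\vec v)$. In particular, the problem is in \PSPACE.
\end{theorem}

\begin{proof}
Given a solution, \eqref{eq:telescope} yields $V^\pi_{\vec u}(\sinit)\le\vec v(\sinit)<\kappa$ for every policy $\pi$, so the instance is negative.

Conversely, Banach's theorem applies as in Lemma~\ref{lem:bellman} and gives a vector $\vec v$ with
\[
\vec v(s)=\min_{\vec u_s\in\cU_s}\max_{a\in A}\big(R(s,a)+\gamma\,\vec u_{sa}^\intercal\vec v\big)\qquad(s\in S).
\]
Together with minimizing blocks $\vec u_s$, it satisfies the last two groups of constraints. The maximum over $A$ is also the maximum over $\cD(A)$. So the minimax theorem provides distributions $\pi^*(s)\in\cD(A)$ with $\sum_a\pi^*(s)(a)\,\Delta_{\vec u',\vec v}(s,a)\ge0$ for all $s$ and all $\vec u'\in\cU$. By~\eqref{eq:telescope}, $\vec v(\sinit)\le\Vpes^{\pi^*}(\sinit)$, which is less than $\kappa$ on a negative instance.

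The last claim follows from Canny's theorem, as \PSPACE{} is closed under complement.
\end{proof}

\subsection{Exact Policy Evaluation}\label{sec:eval}

This is the only place where we use that LPs can be solved in polynomial time~\cite{Khachiyan}, and here it is unavoidable. Consider an initial state with reward $0$ and a single action, whose uncertainty set is a polytope $X$ of distributions over absorbing states with reward vector $\vec c$. Its robust value is $\frac{\gamma}{1-\gamma}\min_{\vec p\in X}\vec c^\intercal\vec p$. Up to translation, scaling and a slack variable, every LP over a polytope has this form.

\begin{proposition}\label{prop:eval}
Given an $s$-rectangular RMDP with polytopic uncertainty, in particular an $(s,a)$-rectangular one, and a rational memoryless policy $\pi$, one can compute $\Vpes^\pi(\sinit)$ in polynomial time.
\end{proposition}

\begin{proof}
Following~\cite{Omega}, we take expected numbers of visits as variables. Let $\vec r(s)=\sum_a\pi(s)(a)R(s,a)$, and let $\vec P_{\vec u}$ be the stochastic matrix with rows $\sum_a\pi(s)(a)\vec u_{sa}$. Then $V^\pi_{\vec u}(\sinit)=\vec r^\intercal\vec x_{\vec u}$, where $\vec x_{\vec u}=\sum_{t\ge0}(\gamma\vec P_{\vec u}^\intercal)^t\vec e_{\sinit}\ge\vec 0$ is the unique solution of $\vec x=\vec e_{\sinit}+\gamma\vec P_{\vec u}^\intercal\vec x$. Consider the following LP in $\vec x\in\bR^S$ and $\vec y_s=(\vec y_{sa})_{a\in A}\in\bR^{A\times S}$:
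\[
\begin{array}{ll}
\text{minimize}&\vec r^\intercal\vec x\\[2pt]
\text{subject to}&\vec x=\vec e_{\sinit}+\gamma\sum_{s,a}\pi(s)(a)\,\vec y_{sa},\qquad\vec x\ge\vec 0,\qquad\vec D_s\vec y_s\le\vec x(s)\,\vec b_s\quad(s\in S).
\end{array}
\]
The last constraint says precisely that $\vec y_s=\vec x(s)\vec u_s$ for some $\vec u_s\in\cU_s$. If $\vec x(s)>0$, divide by it. If $\vec x(s)=0$, adding $\vec y_s$ maps the nonempty bounded set $\cU_s$ into itself, so $\vec y_s=\vec 0$. With this substitution, the equation becomes $\vec x=\vec e_{\sinit}+\gamma\vec P_{\vec u}^\intercal\vec x$. By rectangularity, the feasible $\vec x$ are therefore exactly the $\vec x_{\vec u}$ with $\vec u\in\cU$, and the optimum is $\Vpes^\pi(\sinit)$.
\end{proof}

\section{Conclusion}

The \NP{} bound for $(s,a)$-rectangular RMDPs does not depend on evaluating policies efficiently. Once an action is marked for every maximum in the Bellman equation and a basis for every minimum, the equation is linear, and signs decide whether the marks were right. The stronger result that the problem is in \PTIME~\cite{SP2} does require linear programming. It would be interesting to know whether, given an LP algorithm, that result has a comparably short proof.

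\end{document}
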